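# Learning Where to Abstain Without Learning What to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are informative on only part of the input space, a learner has to locate that part. Zhang et al. (2023) showed how to learn a selector with excess risk $\varepsilon$, provided that a predictor with error $O(\varepsilon)$ on the informative region is already available. We remove this requirement with a tournament that refits the predictor only where two candidate selectors disagree. For predictor and selector classes of VC dimensions $d_{\mathcal F}$ and $d_{\mathcal G}$ and a noise gap $\bar\lambda\ge0$, we prove that the minimax sample complexity is

$$\Theta\left(\frac{d_{\mathcal G}\log(2\tau/\varepsilon)+\log(1/\delta)}{\tau\varepsilon}+\frac{d_{\mathcal F}\log(1/\tau)}{\varepsilon}\right),\qquad \tau=\max\{\bar\lambda,\varepsilon\}.$$

The tournament attains this order without tuning parameters, while two-stage and joint empirical risk minimization do not. The upper bound comes from an oracle inequality that holds for every distribution and allows $d_{\mathcal F}=\infty$. For convex predictors and halfspace selectors in $\mathbb R^k$, with a fixed gap and a marginal comparable to uniform, the selector needs $O(\varepsilon^{-1}\log(1/\varepsilon))$ samples. The predictor required by the earlier theorem needs $\Omega(\varepsilon^{-(k+1)/2})$.

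## 1 Introduction

A trading signal may be useful in a few market states, and a medical test may be useful for a few types of patient. Elsewhere the outcome is close to a coin flip. In such applications it matters where prediction is possible at all, and the training data do not mark that region.

Zhang et al. (2023) model this situation with an unknown predictor $f^*\in\mathcal F$, an unknown selector $g^*\in\mathcal G$, and a gap $\bar\lambda$ between the noise levels of the two regions. They train a selector on the mistakes of a given predictor $\widehat f$. Their main result, Theorem 1, bounds the excess selector risk by $\varepsilon$ under the hypothesis that $\widehat f$ has error $O(\varepsilon)$ on the informative region. To construct such a predictor, they use either an additional margin condition or a sample of order $\varepsilon^{-2}$. Their lower bounds involve only $\mathcal G$, so the true cost of not knowing $f^*$ was left undetermined.

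We determine this cost, and we show that the selector can be learned long before the predictor. The table compares sample sizes for constant confidence and small $\varepsilon\le\bar\lambda$.

| Classes | Earlier upper bound, accurate $\widehat f$ assumed | Earlier lower bound | This paper, no $\widehat f$ assumed |
|---|---|---|---|
| Finite | $\frac{\log\lvert\mathcal G\rvert}{\bar\lambda\varepsilon}+\frac{\log\lvert\mathcal F\rvert}{\varepsilon}$ | $\frac{\log\lvert\mathcal G\rvert}{\bar\lambda\varepsilon}$ | $\Theta\big(\frac{\log\lvert\mathcal G\rvert}{\bar\lambda\varepsilon}+\frac{\log\lvert\mathcal F\rvert}{\varepsilon}\big)$ |
| VC | $\frac{d_{\mathcal G}\log(1/\varepsilon)}{\bar\lambda\varepsilon}+\frac{d_{\mathcal F}\log(d_{\mathcal F}/\varepsilon)}{\varepsilon}$ | $\frac{d_{\mathcal G}}{\bar\lambda\varepsilon\log d_{\mathcal G}}$ | $\Theta\big(\frac{d_{\mathcal G}\log(2\bar\lambda/\varepsilon)}{\bar\lambda\varepsilon}+\frac{d_{\mathcal F}\log(1/\bar\lambda)}{\varepsilon}\big)$ |
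| Convex sets and halfspaces, fixed $k,\bar\lambda$ | the hypothesis alone costs $\Omega(\varepsilon^{-(k+1)/2})$ | none given | $O\big(\frac{\log(1/\varepsilon)}{\varepsilon}\big)$ |

The gain has a simple source. To compare two selectors, one needs a predictor only on the set where they disagree, and only to relative accuracy of order $\bar\lambda$ on that set. This accuracy does not shrink with $\varepsilon$.

## 2 Related work

**Learning to abstain.** The reject option goes back to Chow (1970). Herbei and Wegkamp (2006) analyze plug-in rules and empirical risk minimization (ERM) for his risk, and Cortes et al. (2016) use separate classes for prediction and rejection. Bousquet and Zhivotovskiy (2021) obtain fast agnostic rates through abstention, and Jiang (2026) determines minimax rates for noiseless labels. These works evaluate prediction and abstention together. Following Zhang et al. (2023), whose model and risk we use, we evaluate the selector itself. The closest follow-up is Zhang et al. (2025). Their weighted ERM learns a predictor on the large-margin region from order $d_{\mathcal F}\log(1/\varepsilon)/\varepsilon$ samples, given an $L_2$ estimate of the margin function. We need no model for that function.

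**Learning and testing under label noise.** If $f^*$ is known, learning $g^*$ is a cost-sensitive version of classification with bounded noise. The $\mathcal G$-term of our bound, including its logarithm for rich classes, is the analogue of the rate of Massart and Nédélec (2006). Our contribution concerns unknown $f^*$. Hanashiro et al. (2026) determine, up to logarithms, the cost of testing whether a given classifier is nearly optimal at a known noise level. Our lower bound tests the noise level of an unknown classifier and identifies the logarithm. It uses the classical second-moment method for mixtures (Ingster and Suslina, 2003).

**Estimation by pairwise comparison.** Minimizing the worst value of an antisymmetric test statistic is the principle of $\rho$-estimation (Baraud et al., 2017), which descends from work of Le Cam and Birgé. Fitting classifiers separately on subregions also appears in Hanneke et al. (2026), for optimal rates under Tsybakov noise. We use the annealed entropy of Vapnik (1998) and a negative offset in the style of Liang et al. (2015). The new step is to refit the predictor inside each comparison and to absorb the resulting overfitting in the noise gap.

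## 3 Problem formulation

**Definition 1 (Noisy Generative Process; Zhang et al., 2023).** Let $f^*,g^*:\mathcal X\to\{\pm1\}$ and $\lambda:\mathcal X\to[0,\frac12]$. Draw $x$ from an arbitrary marginal and put

$$p(x)=\tfrac12+g^*(x)\lambda(x).$$

With probability $p(x)$ the label is $y=f^*(x)$. Otherwise $y$ is a fair sign. The informative region is $\Omega_I=\{g^*=1\}$.

Thus $\mathbb E[yf^*(x)\mid x]=p(x)$. Every distribution $P$ on $\mathcal X\times\{\pm1\}$ has this form, with $p(x)=|\mathbb E[y\mid x]|$. We observe $n$ independent draws from $P$ and write $P_n$ for their empirical measure.

The selector risk of Zhang et al. is

$$R(g;f,\beta)=\beta\,P\big(g(x)=1,\ f(x)\ne y\big)+P\big(g(x)=-1,\ f(x)=y\big).$$

We work with its excess at $\beta=3$:

$$\mathcal E(g):=R(g;f^*,3)-R(g^*;f^*,3)=2\,\mathbb E\big[\lambda(x)\mathbf 1\{g(x)\ne g^*(x)\}\big].\tag{1}$$

Appendix A.1 proves this identity. It also shows that the excess risk is at most $\frac{11}2\mathcal E(g)$ for every $\beta$ allowed in their Theorem 1. One bound on $\mathcal E$ therefore covers all these $\beta$.

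**Assumption 1.** $f^*\in\mathcal F$, $g^*\in\mathcal G$, and $\lambda(x)\ge\bar\lambda$ for all $x$, where $\bar\lambda\in[0,\frac12]$.

**Problem 1 (Selector Learning).** Given only $\mathcal F$, $\mathcal G$ and the sample, output $\widehat g$ such that $\mathcal E(\widehat g)\le\varepsilon$ with probability at least $1-\delta$.

Throughout, $|\mathcal G|\ge2$, logarithms are natural, and the usual measurability conditions for suprema are assumed. The constants $c,C>0$, and those hidden by $\asymp$, are universal unless they carry subscripts.

## 4 Our method

For selectors $g,g'$, define

$$A(g,g')=\{x:g(x)=1,\ g'(x)=-1\},\qquad \mathcal A=\{A(g,g'):g,g'\in\mathcal G\}.$$

**Definition 2 (Refitting Tournament).** The score of a set $A$ and the advantage of $g$ over $g'$ are

$$\widehat S(A)=\max_{f\in\mathcal F}\frac1n\sum_{i:x_i\in A}\Big(y_if(x_i)-\frac12\Big),\qquad T(g,g')=\widehat S\big(A(g,g')\big)-\widehat S\big(A(g',g)\big).$$

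The tournament returns any

$$\widehat g\in\arg\min_{g\in\mathcal G}\ \max_{g'\in\mathcal G}T(g',g).\tag{2}$$

All extrema are attained, since only finitely many patterns occur on the sample. If $\mathcal F=\{f\}$, then (2) is the selector ERM of Zhang et al. with $\beta=3$. In general each comparison fits two predictors, one on each side of the disagreement set.

The following quantity measures the cost of refitting. Let $N_{\mathcal F}(x_1,\dots,x_m)$ be the number of sign patterns of $\mathcal F$ on these points, with value $1$ for $m=0$.

**Definition 3 (Refitting Complexity).** For $0<u\le1$, let

$$\Phi(u)=\sup_{A\in\mathcal A:\,P(A)>0}\ \sup_{m\ge0}\Big\{\log\mathbb E\,N_{\mathcal F}(x_1,\dots,x_m)-um\Big\},$$

where $x_1,\dots,x_m$ are independent draws from $P(\cdot\mid A)$. Put $\Phi(u)=0$ if every set in $\mathcal A$ is null.

Clearly $\Phi(u)\le\log|\mathcal F|$. Sauer's lemma gives $N_{\mathcal F}\le\sum_{j\le d_{\mathcal F}}\binom mj\le u^{-d_{\mathcal F}}(1+u)^m$. Hence

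$$0\le\Phi(u)\le\min\{\log|\mathcal F|,\ d_{\mathcal F}\log(1/u)\}.\tag{3}$$

## 5 Theoretical results

**Main Result (Informal).** With a noise gap $\bar\lambda$, not knowing the predictor costs at most order $\Phi(c\bar\lambda)/\varepsilon$ additional samples. The numerator does not depend on $\varepsilon$. For finite and VC classes this cost is unavoidable in the worst case.

The first theorem does not use Assumption 1. All proofs are in the appendix.

**Theorem 1 (Selector Risk Bound Without a Predictor).** Let $P$ be any distribution, written as in Definition 1. Let $0<\varepsilon\le t\le\frac12$, $0<\delta\le\frac12$, and $D=\min\{\log|\mathcal G|,\ d_{\mathcal G}\log(2t/\varepsilon)\}$. Suppose that

$$n\ge C\left(\frac{D+\log(1/\delta)}{t\varepsilon}+\frac{\Phi(t/256)}{\varepsilon}\right).\tag{4}$$

Then, for any fixed $f^\circ\in\mathcal F$ and $g^\circ\in\mathcal G$, the selector (2) satisfies with probability at least $1-\delta$

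$$\mathcal E(\widehat g)\le\varepsilon+6\,\mathcal E(g^\circ)+24\,P(f^\circ\ne f^*,\ g^\circ=1)+4\,\mathbb E\big(t-\lambda(x)\big)_+ .\tag{5}$$

In particular, under Assumption 1 with $t=\bar\lambda\ge\varepsilon$, we have $\mathcal E(\widehat g)\le\varepsilon$.

**Remark 1.** The objects $t$, $f^\circ$ and $g^\circ$ occur only in the analysis. The earlier theorem requires the learner to possess an accurate predictor. Here it is enough that one exists in $\mathcal F$. The last three terms of (5) also allow misspecified classes and a gap that fails on part of the space.

To state optimality, let $n_{\rm VC}$ be the least $n$ with the following property. For every pair of classes of VC dimensions at most $d_{\mathcal F},d_{\mathcal G}\ge1$, some learner solves Problem 1 from $n$ samples for all $P$ satisfying Assumption 1. The learner may be randomized and improper. Define $n_{\rm fin}$ in the same way for classes of sizes at most $M_{\mathcal F},M_{\mathcal G}\ge2$.

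**Theorem 2 (Minimax Sample Complexity).** Let $\bar\lambda\in[0,\frac12]$, $0<\varepsilon\le\frac1{128}$, $0<\delta\le\frac18$, and $\tau=\max\{\bar\lambda,\varepsilon\}$. Then

$$n_{\rm VC}\asymp\frac{d_{\mathcal G}\log(2\tau/\varepsilon)+\log(1/\delta)}{\tau\varepsilon}+\frac{d_{\mathcal F}\log(1/\tau)}{\varepsilon},\qquad n_{\rm fin}\asymp\frac{\log(M_{\mathcal G}/\delta)}{\tau\varepsilon}+\frac{\log M_{\mathcal F}}{\varepsilon}.$$

The tournament attains both orders. The $\mathcal F$-terms are necessary even when $|\mathcal G|=2$ and the marginal of $x$ is known.

**Corollary 1 (Recovery of the Informative Region).** Under Assumption 1 with $\bar\lambda>0$, let $0<\gamma\le\frac1{128}$ and $0<\delta\le\frac18$. Then $P(\widehat g\ne g^*)\le\gamma$ with probability at least $1-\delta$ whenever

$$n\ge\frac C\gamma\left(\frac{d_{\mathcal G}\log(1/\gamma)+\log(1/\delta)}{\bar\lambda^2}+\frac{d_{\mathcal F}\log(1/\bar\lambda)}{\bar\lambda}\right).$$

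This order is minimax optimal.

A sharper analysis of the earlier estimator could not give these bounds. By *two-stage ERM* we mean the procedure of Zhang et al.: choose $\widehat f$ by minimizing the empirical classification error, then minimize the empirical version of $R(g;\widehat f,\beta)$, for some $\beta\ge1$. By *joint ERM* we mean minimizing Chow's empirical risk $P_n(g=1,f\ne y)+\frac14P_n(g=-1)$ over $\mathcal F\times\mathcal G$.

**Theorem 3 (Suboptimality of ERM).** For each $d\ge1$ there are classes with $d_{\mathcal F}\le2d+1$ and $|\mathcal G|=2$ with the following property. For every $\varepsilon\le c$ there is a distribution satisfying Assumption 1 with $\bar\lambda=\frac14$ such that, whenever

$$C/\varepsilon\le n\le c\,d\log(1/\varepsilon)/\varepsilon,$$

both ERM procedures return a selector with $\mathcal E=2\varepsilon$ with probability at least $\frac34$. On the same distribution, the tournament solves Problem 1 from $C\log(1/\delta)/\varepsilon$ samples for every $\delta\le\frac12$.

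For $d\asymp\log(1/\varepsilon)$, both procedures thus miss the minimax order by at least a constant times $\log(1/\varepsilon)$. Beyond VC classes, the advantage of dispensing with an accurate predictor becomes polynomial.

**Theorem 4 (Parametric Selector, Nonparametric Predictor).** Let $k\ge2$. Let $\mathcal F$ and $\mathcal G$ consist of the $\pm1$ indicators of closed convex sets and of closed halfspaces in $\mathbb R^k$, respectively. Suppose that $x$ is supported on a convex body, with a density whose values on that body differ by a factor of at most $L$. Let Assumption 1 hold, with $0<\varepsilon\le\bar\lambda$ and $\delta\le\frac12$.

(a) The tournament solves Problem 1 whenever

$$n\ge C\,\frac{k\log(2\bar\lambda/\varepsilon)+\log(1/\delta)}{\bar\lambda\varepsilon}+\frac{C_{k,L}}{\bar\lambda^{(k-1)/2}\,\varepsilon}.$$

(b) For $\varepsilon\le c_k$, any learner that achieves $P(\widehat f\ne f^*,\ x\in\Omega_I)\le\varepsilon$ with probability at least $\frac34$ throughout this model needs $n\ge c_k\varepsilon^{-(k+1)/2}$.

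**Remark 2.** Part (b) is the classical lower bound for estimating convex sets (see Mammen and Tsybakov, 1995), adapted to this model. We include it for comparison. As $\varepsilon\to0$, no algorithm can meet the predictor hypothesis of Zhang et al. at the sample size of part (a).

## 6 Conclusion and Future Work

The informative region can be learned without first learning to predict on it. Local refitting gives the minimax sample complexity for finite and VC classes, up to universal constants, and it can retain a parametric rate when the predictor is nonparametric.

Two questions remain. Our lower bounds are worst-case over classes of given size or dimension, and a characterization for each individual pair $(\mathcal F,\mathcal G)$ is still missing. Also, the tournament uses a number of ERM calls that is quadratic in the number of selector patterns on the sample. We do not claim an efficient implementation for large classes.

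## A Details of the Theoretical Results

### A.1 Preliminaries

Put $\theta=(\beta-1)/(\beta+1)$. Checking the two values of $yf^*(x)$ gives

$$R(g;f^*,\beta)=P(f^*=y)-\frac{\beta+1}2\,\mathbb E\big[\mathbf 1\{g=1\}(p-\theta)\big].$$

If $g^*(p-\theta)\ge0$ everywhere, it follows that

$$R(g;f^*,\beta)-R(g^*;f^*,\beta)=\frac{\beta+1}2\,\mathbb E\big[|p-\theta|\,\mathbf 1\{g\ne g^*\}\big].\tag{6}$$

For $\beta=3$ we have $\theta=\frac12$, and (6) is (1).

Every $\beta$ allowed by Zhang et al. satisfies $\beta\le10$ and $\frac{3-2\bar\lambda}{1+2\bar\lambda}\le\beta\le\frac{3+2\bar\lambda}{1-2\bar\lambda}$. The second condition says that $|\theta-\frac12|\le\bar\lambda$. Under Assumption 1, (6) then applies and $|p-\theta|\le2\lambda$. So the excess risk is at most $\frac{11}2\mathcal E(g)$.

Define the population score

$$S(A)=\mathbb E\big[\mathbf 1_A(yf^*-\tfrac12)\big]=\mathbb E[\mathbf 1_A\,g^*\lambda].$$

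By (1), $S(\{g^*=1\})-S(\{g=1\})=\mathcal E(g)/2$. Since $S$ is additive,

$$S\big(A(g,g')\big)-S\big(A(g',g)\big)=\tfrac12\big(\mathcal E(g')-\mathcal E(g)\big).\tag{7}$$

### A.2 Proof of the Lower Bounds

**Theorem 5.** Let $0<\lambda_0\le\frac12$, $0<\gamma\le\frac1{128}$ and $0<\delta\le\frac18$. In each case below there are classes with the stated properties for which the stated bound is necessary to achieve $P(\widehat g\ne g^*)\le\gamma$ with probability at least $1-\delta$, under Assumption 1 with gap $\lambda_0$.

(i) $|\mathcal F|=1$ and $|\mathcal G|=2$: $\ n\ge\log(1/\delta)/(36\gamma\lambda_0^2)$.

(ii) $|\mathcal F|=1$, $|\mathcal G|=K^d$ and $d_{\mathcal G}\le d$, for integers $d\ge1$ and $16\le K\le1/(8\gamma)$: $\ n\ge d\log K/(192\gamma\lambda_0^2)$.

(iii) $|\mathcal G|=2$ and $|\mathcal F|=M$, for $M\ge2$: $\ n\ge\log M/(64\gamma\lambda_0)$.

(iv) $|\mathcal G|=2$ and $d_{\mathcal F}\le d$, for $d\ge1$: $\ n\ge d\log(1/\lambda_0)/(192\gamma\lambda_0)$.

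*Proof.* Each construction uses one fixed marginal. Unassigned mass is split between one informative point and one uninformative point, on which the predictors, selectors and label laws do not vary. These points affect no calculation.

For signs with means $\frac12+\lambda_0$ and $\frac12-\lambda_0$, the divergence of the first law from the second satisfies

$$\mathrm{KL}\le\chi^2=\frac{4\lambda_0^2}{1-(\frac12-\lambda_0)^2}\le6\lambda_0^2.\tag{8}$$

**Part (i).** Let $f^*\equiv1$, and let the two selectors differ at one point of mass $2\gamma$, where the label mean is $\frac12\pm\lambda_0$. A successful learner identifies the sign. By the Bretagnolle–Huber inequality, the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12e^{-12n\gamma\lambda_0^2}$. Finally, $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

**Part (ii).** This is a standard Fano argument. Give each point of $[d]\times[K]$ mass $4\gamma/d$, and let $f^*\equiv1$. For $\sigma\in[K]^d$, put $g_\sigma(j,l)=1$ exactly when $l=\sigma_j$. A shattered set has at most one point in each row, so $d_{\mathcal G}\le d$. Let $P_\sigma$ have label mean $\frac12+\lambda_0g_\sigma$, and let $Q$ have label mean $\frac12-\lambda_0$ on the whole grid. By (8), $\mathrm{KL}(P_\sigma^n\|Q^n)\le24n\gamma\lambda_0^2$.

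Draw $\sigma$ uniformly, and let $E$ be the event $P(\widehat g\ne g_\sigma)\le\gamma$. On $E$, the output is wrong at no more than $d/4$ grid points, so it agrees with $g_\sigma$ on at least $3d/4$ entire rows. If the sample comes from $Q^n$, the output is independent of $\sigma$. Then $E$ has probability at most $2^dK^{-3d/4}\le K^{-d/2}$. If the sample comes from $P_\sigma^n$, then $E$ has probability at least $\frac34$. Data processing applied to $\mathbf 1_E$ gives

$$24n\gamma\lambda_0^2\ge\tfrac34\cdot\tfrac d2\log K-\log2\ge\tfrac d8\log K .$$

**Parts (iii) and (iv).** We make an informative region imitate an uninformative one by flipping the predictor on a hidden sparse set.

Put $a=\frac12+\lambda_0$, and let $q$ be the largest power of two not exceeding $a/\lambda_0$. Then $q\ge2$ and $q>1/(4\lambda_0)$. Spread mass $3\gamma$ uniformly on $V=\mathbb F_q^d$. Let $\mathcal G=\{g_0,g_1\}$, where $g_0=-1$ and $g_1=1$ on $V$. Let $\mathcal L$ be a family of $J\ge1$ distinct affine hyperplanes in $V$, and put

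$$\mathcal F=\{1\}\cup\{f_H=1-2\cdot\mathbf 1_H:H\in\mathcal L\}.$$

Consider the following label means on $V$.

- Under $P_H$, the mean is $\eta_H=af_H$. Assumption 1 holds with $(f^*,g^*)=(f_H,g_1)$.
- Under $P_0$, the mean is the constant $\eta_0=a(1-2/q)$. Since $2\le q\le a/\lambda_0$, we have $0\le\eta_0\le\frac12-\lambda_0$. Assumption 1 holds with $(f^*,g^*)=(1,g_0)$.

No output is within $\gamma$ of both $g_0$ and $g_1$. A successful learner therefore distinguishes $P_0^n$ from $\bar P=J^{-1}\sum_HP_H^n$, and their total variation distance is at least $1-2\delta\ge\frac34$. Hence $\chi^2(\bar P\|P_0^n)\ge4\,\mathrm{TV}^2\ge1$.

The one-sample likelihood ratio $\ell_H$ equals $(1+y\eta_H(x))/(1+y\eta_0)$ on $V$ and $1$ elsewhere. Sum over $y$ and use $\eta_H-\eta_0=-2a(\mathbf 1_H-1/q)$ to obtain

$$\mathbb E_0[\ell_H\ell_{H'}]=1+\mathbb E\Big[\mathbf 1_V\frac{(\eta_H-\eta_0)(\eta_{H'}-\eta_0)}{1-\eta_0^2}\Big]=1+\frac{12\gamma a^2}{1-\eta_0^2}\Big(\frac{|H\cap H'|}{q^d}-\frac1{q^2}\Big).$$

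Distinct hyperplanes are disjoint or meet in $q^{d-2}$ points. So this expression lies in $[0,1]$ when $H\ne H'$. When $H=H'$, it is at most $1+16\gamma/q\le1+64\gamma\lambda_0$. Therefore

$$1\le\chi^2(\bar P\|P_0^n)=\frac1{J^2}\sum_{H,H'}\big(\mathbb E_0[\ell_H\ell_{H'}]\big)^n-1\le\frac{e^{64n\gamma\lambda_0}-1}{J}.$$

This gives $n\ge\log(J+1)/(64\gamma\lambda_0)$. Taking $d$ large enough and $J=M-1$ proves (iii).

For (iv), take all affine hyperplanes, so that $J\ge q^d$. Since $q^3\ge1/\lambda_0$, we have $\log J\ge\frac d3\log(1/\lambda_0)$.

It remains to bound the VC dimension. Each set $\{f=-1\}$, including the empty one, is the zero set of a nonzero affine function. Suppose that $m$ points are shattered. For each of them, some affine function vanishes at all the others but not at that point. The $m$ evaluation functionals are thus linearly independent on the $(d+1)$-dimensional space of affine functions. Some nonzero affine function vanishes at all $m$ points, so $m\le d$. ∎

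### A.3 Proof of the Upper Bound (Theorem 1)

Put

$$\rho=\varepsilon/136,\qquad w(x)=\max\{\lambda(x),t\},\qquad W(A)=\mathbb E[w\mathbf 1_A].$$

Let $S_n(A)=P_n[\mathbf 1_A(yf^*-\frac12)]$ be the score of a learner who knows $f^*$. Define the offset overfitting

$$Z(A)=\max_{f\in\mathcal F}\sum_{i:x_i\in A}\Big[y_i\big(f(x_i)-f^*(x_i)\big)-\frac{w(x_i)}4\Big].$$

Then

$$\widehat S(A)=S_n(A)+\frac{Z(A)}n+\frac14P_n[w\mathbf 1_A].\tag{9}$$

**Step 1: overfitting on one set.** We claim that every fixed $A\in\mathcal A$ satisfies

$$\mathbb E\,e^{Z(A)/32}\le e^{\Phi(t/256)}.\tag{10}$$

This is trivial if $P(A)=0$. Otherwise put $s=1/32$, condition on the inputs, and fix $f$. Let $\xi_i$ be the $i$th summand in the definition of $Z(A)$.

If $f(x_i)=f^*(x_i)$, then $\xi_i=-w(x_i)/4$. If not, then $y_i(f-f^*)(x_i)=-2y_if^*(x_i)$ lies in $[-2,2]$ and has mean $-2p(x_i)$. Hoeffding's lemma gives

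$$\mathbb E[e^{s\xi_i}\mid x_i]\le\exp\big(2s^2-2sp(x_i)-sw(x_i)/4\big).$$

Now $p+w\ge p+\lambda\ge\frac12$ everywhere, so $2p+w/8\ge\frac1{16}=2s$. This is why pure noise causes no loss: wherever the predictor has a small margin, the selector has a large one. In both cases,

$$\mathbb E[e^{s\xi_i}\mid x_i]\le e^{-sw(x_i)/8}\le e^{-t/256}.$$

Let $I=\{i:x_i\in A\}$. Bound the maximum by a sum over the patterns of $\mathcal F$ on $(x_i)_{i\in I}$. The labels are conditionally independent, so

$$\mathbb E[e^{sZ(A)}\mid x_1,\dots,x_n]\le N_{\mathcal F}\big((x_i)_{i\in I}\big)\,e^{-t|I|/256}.$$

Given $I$, the points $(x_i)_{i\in I}$ are independent draws from $P(\cdot\mid A)$. Definition 3 now gives (10).

**Step 2: deviations that involve only $\mathcal G$.** Let $\mathcal H$ consist of the function $h^\circ=\mathbf 1\{f^\circ\ne f^*,\ g^\circ=1\}$ and of all functions

$$\mathbf 1_A\mathbf 1\{y=f^*\},\qquad\mathbf 1_A\mathbf 1\{y\ne f^*\},\qquad w\mathbf 1_A,\qquad\mathbf 1_{A\triangle A'}\qquad(A,A'\in\mathcal A).$$

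Within each of these five families, a function is specified by at most four members of $\mathcal G$. Hence $|\mathcal H|\le5|\mathcal G|^4$. By Sauer's lemma, $\mathcal H$ has at most $5(em/d_{\mathcal G})^{4d_{\mathcal G}}$ restrictions to any $m\ge d_{\mathcal G}$ points. Its pseudo-dimension is therefore at most $Cd_{\mathcal G}$. The same count bounds the VC dimension of $\mathcal A$ by $Cd_{\mathcal G}$.

By Lemma 1 (Appendix C) and (4), with probability at least $1-\delta/2$,

$$|P_nh-Ph|\le\frac t8Ph+\rho\qquad\text{for all }h\in\mathcal H.\tag{11}$$

In particular, $P_nh\le\frac{17}{16}Ph+\rho$. We have $yf^*-\frac12=\frac12\mathbf 1\{y=f^*\}-\frac32\mathbf 1\{y\ne f^*\}$ and $P(x\in A,\ y\ne f^*)\le P(A)/2$. So (11) implies

$$|S_n(A)-S(A)|\le\frac t8P(A)+2\rho\le\frac18W(A)+2\rho\qquad\text{for all }A\in\mathcal A.\tag{12}$$

**Step 3: overfitting on all sets.** Let $\mathcal N\subseteq\mathcal A$ be a smallest $\rho$-cover of $\mathcal A$ for the distance $P(A\triangle A')$. We have $\log|\mathcal N|\le2\log|\mathcal G|$, and Lemma 2 gives $\log|\mathcal N|\le Cd_{\mathcal G}\log(2/\rho)$. Moreover,

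$$\log(2/\rho)=\log(2t/\varepsilon)+\log(136/t)\le\frac Ct\log(2t/\varepsilon).$$

Thus $\log|\mathcal N|\le CD/t$. By (10), Markov's inequality and (4),

$$\Pr\Big(\max_{A'\in\mathcal N}Z(A')>n\rho\Big)\le|\mathcal N|\,e^{\Phi(t/256)-n\rho/32}\le\frac\delta2 .$$

From now on, assume that (11) holds and that $Z(A')\le n\rho$ for all $A'\in\mathcal N$. This event has probability at least $1-\delta$.

For $A\in\mathcal A$, choose $A'\in\mathcal N$ with $P(A\triangle A')\le\rho$. By (11), $P_n(A\triangle A')\le3\rho$. Every summand of $Z$ has absolute value at most $3$, so

$$Z(A)/n\le Z(A')/n+3P_n(A\triangle A')\le10\rho.$$

Insert this bound, (11) and (12) into (9). Since $\frac18+\frac{17}{64}\le\frac12$, we obtain

$$\widehat S(A)\le S(A)+\tfrac12W(A)+13\rho\qquad\text{for all }A\in\mathcal A.\tag{13}$$

**Step 4: a lower bound on scores.** Let $B\in\mathcal A$ be contained in $\{g^\circ=1\}$. Using $f^\circ$ in the maximum that defines $\widehat S(B)$, and then (11) and (12), we get

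$$\widehat S(B)\ge S_n(B)-2P_nh^\circ\ge S(B)-\tfrac12W(B)-3Ph^\circ-4\rho.\tag{14}$$

**Step 5: the tournament.** For $g\in\mathcal G$, put $A=A(g,g^\circ)$ and $B=A(g^\circ,g)$. These sets partition $\{g\ne g^\circ\}$, and $B\subseteq\{g^\circ=1\}$. Let $b=\mathbb E(t-\lambda)_+$. By (1),

$$W(A)+W(B)\le\tfrac12\big(\mathcal E(g)+\mathcal E(g^\circ)\big)+b.$$

Combining this with (7), (13) and (14) gives, for every $g\in\mathcal G$,

$$T(g,g^\circ)\le-\tfrac14\mathcal E(g)+r,\qquad r=\tfrac34\mathcal E(g^\circ)+\tfrac12b+3Ph^\circ+17\rho.\tag{15}$$

The antisymmetry of $T$, the definition of $\widehat g$, and two uses of (15) yield

$$\tfrac14\mathcal E(\widehat g)-r\le T(g^\circ,\widehat g)\le\max_gT(g,\widehat g)\le\max_gT(g,g^\circ)\le r.$$

Thus $\mathcal E(\widehat g)\le8r$, which is (5). For the last assertion, take $f^\circ=f^*$ and $g^\circ=g^*$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

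*Upper bounds in Theorem 2.* Apply Theorem 1 with accuracy $\varepsilon/5$, with $t=\max\{\bar\lambda,\varepsilon/5\}$, and with $(f^\circ,g^\circ)=(f^*,g^*)$. Then $\mathbb E(t-\lambda)_+\le\varepsilon/5$, so (5) gives $\mathcal E(\widehat g)\le\varepsilon$. Since $\tau/5\le t\le\tau$, (3) and (4) give the stated sample sizes.

*Lower bounds in Theorem 2.* Put $\lambda_0=\min\{\frac12,64\tau\}$ and $\gamma=\varepsilon/(2\lambda_0)$. Then $\gamma\le\frac1{128}$ and $\bar\lambda\le\tau\le\lambda_0\le64\tau$. For distributions with gap $\lambda_0$, (1) shows that $\mathcal E(\widehat g)\le\varepsilon$ implies $P(\widehat g\ne g^*)\le\gamma$. So Theorem 5 applies, with

$$\gamma\lambda_0=\varepsilon/2,\qquad\gamma\lambda_0^2\le32\tau\varepsilon,\qquad\log(1/\gamma)\ge\log(2\tau/\varepsilon),\qquad\log(1/\lambda_0)\ge\tfrac17\log(1/\tau).$$

For $n_{\rm VC}$, use (i), (iv), and (ii) with $K=\lfloor1/(8\gamma)\rfloor$. Here $K\ge\max\{16,1/(16\gamma)\}$, so $\log K\ge\frac12\log(1/\gamma)$.

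For $n_{\rm fin}$, use (i), (iii), and (ii) with $K=16$ and $d=\lfloor\log_{16}M_{\mathcal G}\rfloor$. If $M_{\mathcal G}<16$, part (i) already covers the $\log M_{\mathcal G}$ term.

In each case the minimax complexity is at least the largest of the three bounds, hence at least a third of their sum.

*Corollary 1.* Apply Theorem 1 with $t=\bar\lambda$ and $\varepsilon=2\bar\lambda\gamma$, and use (1) and (3). Optimality follows from Theorem 5 with $\lambda_0=\bar\lambda$ and $K=\lfloor1/(8\gamma)\rfloor$. ∎

### A.5 Proof of Theorem 3

**Construction.** Let $\mathcal X=[0,1]\cup\{x_\star,x_0\}$. Spread mass $\frac12$ uniformly on $[0,1]$, put mass $4\varepsilon$ at $x_\star$, and put the rest at $x_0$. The label mean is $\frac34$ on $[0,1]\cup\{x_\star\}$ and $\frac14$ at $x_0$. Thus $f^*\equiv1$, $\lambda\equiv\frac14$, and $g^*$ rejects only $x_0$.

Let $\mathcal G=\{g^*,g_0\}$, where $g_0$ also rejects $x_\star$. Then $\mathcal E(g_0)=2\varepsilon$. Let $\mathcal F$ consist of $f^*$ and of the functions that equal $-1$ exactly on $\{x_\star\}\cup U$, where $U\subseteq[0,1]$ is a union of at most $d$ intervals. Then $d_{\mathcal F}\le2d+1$.

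Here $\mathcal A=\{\emptyset,\{x_\star\}\}$, so $\Phi\le\log2$. The claim about the tournament follows from Theorem 1.

**A predictor that overfits.** Let $N$ and $Y$ be the number of observations at $x_\star$ and the sum of their labels. Let $m$ be the number of observations in $[0,1]$. Their means are $4n\varepsilon$, $3n\varepsilon$ and $n/2$. Since $n\varepsilon\ge C$, Chebyshev's inequality shows that, with probability at least $0.9$,

$$0<Y\le N\le8n\varepsilon,\qquad m\ge n/4.$$

Condition on the inputs and on the labels at $x_\star$, and assume that these inequalities hold. Put

$$\ell=\lfloor8n\varepsilon\rfloor+1\le9n\varepsilon,\qquad s=\lceil\ell/d\rceil,\qquad j=\lceil\ell/s\rceil.$$

For small $c$ we have $s\le\ell\le m$ and $j\le\min\{d,\,18n\varepsilon/s\}$. The upper bound on $n$ gives $s\le1+9c\log(1/\varepsilon)$, so $8^{-s}\ge\sqrt\varepsilon/8$ when $c$ is small.

The $m$ points in $[0,1]$ are almost surely distinct. Sort them and form $\lfloor m/s\rfloor\ge n/(8s)$ disjoint groups of $s$ consecutive points. Independently, each group has only negative labels with probability $8^{-s}$. The number of such groups is binomial, with mean at least $n\sqrt\varepsilon/(64s)\ge100j$ when $\varepsilon\le c$. By Chebyshev's inequality, there are at least $j$ such groups with conditional probability at least $0.96$.

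Cover $j$ of these groups by $j\le d$ intervals. With overall probability at least $\frac34$, we obtain $f_1\in\mathcal F$ that flips at least $\ell>N$ sample points in $[0,1]$, all with negative labels.

**Two-stage ERM.** We have $\sum_iy_i(f_1-f^*)(x_i)\ge2\ell-2Y>0$. So $\widehat f\ne f^*$, and hence $\widehat f(x_\star)=-1$. Selecting $x_\star$ then increases the unnormalized selector loss by $\beta(N+Y)/2-(N-Y)/2\ge Y>0$. The procedure returns $g_0$.

**Joint ERM.** This procedure maximizes $\sum_{i:g(x_i)=1}(y_if(x_i)-\frac12)$. If $f\ne f^*$, the point $x_\star$ contributes $-Y-N/2<0$, so $(f,g_0)$ beats $(f,g^*)$. Also, $(f_1,g_0)$ beats $(f^*,g^*)$ by at least $2\ell-(Y-N/2)>0$. Every maximizer therefore uses $g_0$. ∎

## B Extension to Convex Predictors

**Proof of Theorem 4(a).** Let $\Omega$ be the supporting convex body and $\mathbb B$ the Euclidean unit ball. Fix $A\in\mathcal A$ with $P(A)>0$. The set $A\cap\Omega$ is the intersection of $\Omega$ with two halfspaces, so it is convex and has nonempty interior.

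By John's theorem, an invertible affine map sends its closure to a set that contains $\mathbb B$ and is contained in $k\mathbb B$. This map preserves $\mathcal F$. In the new coordinates, $P(\cdot\mid A)$ has density at most $L/\mathrm{vol}(\mathbb B)$.

Apply Lemma 3 with $v=u/L$. It covers the traces of the closed convex sets on $k\mathbb B$ by $J\le\exp(C_{k,L}u^{-(k-1)/2})$ brackets $[U_j^-,U_j^+]$ with $P(U_j^+\setminus U_j^-\mid A)\le u$. Sets in the same bracket agree outside $U_j^+\setminus U_j^-$. For independent draws from $P(\cdot\mid A)$, it follows that

$$\mathbb E\,N_{\mathcal F}(x_1,\dots,x_m)\le\sum_{j=1}^J\mathbb E\,2^{\#\{i:\,x_i\in U_j^+\setminus U_j^-\}}\le J(1+u)^m\le Je^{um}.$$

The bound does not depend on the size or shape of $A$. Hence $\Phi(u)\le C_{k,L}u^{-(k-1)/2}$. Now apply Theorem 1 with $t=\bar\lambda$ and $d_{\mathcal G}=k+1$. ∎

**Proof of Theorem 4(b).** Let $x$ be uniform on $\mathbb B$, let $\Omega_I$ be the halfspace where the first coordinate is nonnegative, and let $\lambda\equiv\frac12$.

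For small $h$, choose at least $c_kh^{-(k-1)/2}$ unit vectors $v_j$ that are $3\sqrt h$-separated and have first coordinate at least $\frac12$. The cap $\{x\in\mathbb B:\langle x,v_j\rangle>1-h\}$ lies within distance $\sqrt{2h}$ of $v_j$. So the caps are disjoint and lie in $\Omega_I$. Each has probability of order $h^{(k+1)/2}$, with constants depending on $k$. Taking $h=C_k\varepsilon$ makes their total probability $\mu$ at least $8\varepsilon$.

Remove each cap from $\mathbb B$ independently with probability $\frac12$. The remainder is closed and convex, and it defines $f^*$. If $n\le c_k\varepsilon^{-(k+1)/2}$, each cap contains no observation with probability at least $\frac34$. In that case its status is independent of the sample.

The error $X$ of any predictor on the caps thus satisfies $0\le X\le\mu$ and $\mathbb EX\ge3\mu/8$. It follows that $\Pr(X>\mu/8)\ge\frac27>\frac14$. So for some fixed $f^*$, the error on $\Omega_I$ exceeds $\varepsilon$ with probability greater than $\frac14$. ∎

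## C Technical Lemmas

**Lemma 1 (Relative Deviations).** Let $\mathcal H$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $v\ge1$. Let $0<t,\delta\le\frac12$ and $0<\rho\le t/2$. If

$$n\ge\frac C{t\rho}\Big(\min\{\log|\mathcal H|,\ v\log(t/\rho)\}+\log(1/\delta)\Big),$$

then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $|P_nh-Ph|\le\frac t8Ph+\rho$.

*Proof.* Li, Long and Srinivasan (2001) prove the following. For $\alpha,\nu\in(0,\frac12]$, a sample of size at least $C\alpha^{-2}\nu^{-1}(v\log(1/\nu)+\log(1/\delta))$ ensures, with probability at least $1-\delta$, that

$$|P_nh-Ph|\le\alpha(\nu+P_nh+Ph)\qquad\text{for all }h\in\mathcal H.$$

This inequality implies $|P_nh-Ph|\le\alpha(\nu+2Ph)/(1-\alpha)$. Taking $\alpha=t/20$ and $\nu=\rho/t$ proves the pseudo-dimension bound.

For a finite class, put $\Lambda=\log(2|\mathcal H|/\delta)$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$ and for all $h$,

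$$|P_nh-Ph|\le\sqrt{\frac{2\Lambda\,Ph}n}+\frac\Lambda n\le\frac t8Ph+\frac{5\Lambda}{tn}.$$

The last term is at most $\rho$ under the stated condition. ∎

**Lemma 2 (Haussler, 1995).** Let $\mathcal A$ be a family of sets of VC dimension $v$, let $P$ be a probability measure, and let $0<\rho\le1$. Then $\mathcal A$ contains a $\rho$-cover for the distance $P(A\triangle A')$ of size at most $e(v+1)(2e/\rho)^v$.

**Lemma 3 (Bronshtein, 1976; van der Vaart and Wellner, 1996, Corollary 2.7.9).** Let $k\ge2$ and $0<v\le1$. There are at most $\exp(C_kv^{-(k-1)/2})$ pairs $U_j^-\subseteq U_j^+$ with $\mathrm{vol}(U_j^+\setminus U_j^-)\le v\,\mathrm{vol}(\mathbb B)$ such that every compact convex set $U\subseteq k\mathbb B$ satisfies $U_j^-\subseteq U\subseteq U_j^+$ for some $j$.
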